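# Re-weighting arbitrary statistical procedures in nonparametric finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when the labels of a nonparametric finite mixture are not observed. The number of components is known, and three conditionally independent measurements satisfy a rank condition. If the components overlap, any procedure designed for $n$ labelled observations can be converted into one for $O(n)$ unlabelled units. Up to relabelling, the conversion multiplies the risk by at most eight at every parameter value. This holds for squared Hilbert losses, integrated convex losses, tests, and confidence sets, with no smoothness condition. Under an arbitrary metric, a known risk bound carries over in probability, up to logarithmic factors in sample size and error. Without overlap, $O(n^2)$ units suffice for tests at fixed error levels, and we find the worst-case order when the components have finite pairwise $\chi^2$ divergences. The conversion uses negative weights and can take exponential time. Imputation cannot replace it, and no black-box method avoids the exponential cost.

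Keywords: finite mixture, minimax risk, negative weights, repeated measurements, U-statistic.

## 1. Introduction

A finite mixture describes a population made up of a few types, where the type of each unit is not recorded. If types were recorded, all of statistics would be available for studying the component distributions. It is natural to ask how much of it survives when they are not.

Repeated measurements identify the components without parametric restrictions (Hall and Zhou 2003; Allman, Matias, and Rhodes 2009). Estimation theory has since been built one estimand at a time. Bonhomme, Jochmans, and Robin (2016a) estimate linear functionals by re-weighted averages, and extend this to moment equations and kernel density estimators. Bonhomme, Jochmans, and Robin (2016b) treat series estimators, and Gassiat, Rousseau, and Vernet (2018) estimate mixing proportions efficiently. In related latent-variable models, De Castro, Gassiat, and Lacour (2016), Lehéricy (2018), and Fan, Ke, and Shi (2026) obtain optimal or nearly optimal rates for densities.

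This paper gives one theorem for all estimands. We take the number of components as known and impose the usual rank condition. We also impose overlap, meaning that the probability of each type given the variable of interest is bounded away from zero. Under these conditions, hiding the labels costs at most a constant factor in sample size and in risk. This covers squared Hilbert losses, integrated convex losses, and the error probabilities of tests and confidence sets. The comparison holds at each parameter value, up to relabelling, so adaptive rates and oracle inequalities carry over together with minimax rates. For example, the entropies of the components can be estimated from fewer units than there are support points.

The construction extends the re-weighting of Bonhomme, Jochmans, and Robin (2016a). We apply the labelled-data procedure to every subsample of size $n$, under every assignment of labels, and average the results using products of $n$ weights. The weights can be negative, and a single product can have exponentially large variance. Averaging over the subsamples of a sample that is only a constant factor larger removes this explosion. This remains true when the weights are estimated.

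Three further results delimit the theorem. First, under any metric, a known risk bound carries over in probability, with logarithmic factors in sample size and error. Second, without overlap the sample size needed to convert tests can be quadratic in $n$, but no worse, and we find its order when the pairwise $\chi^2$ divergences between components are finite. Third, the theorem cannot be obtained by simulating labelled data, because under our assumptions it may be impossible to simulate even one labelled observation. The same example shows that any black-box conversion must sometimes evaluate the procedure exponentially often.

Several ingredients are classical. Signed weights that correct averages for misclassification appear in Kearns (1998), Bolck, Croon, and Hagenaars (2004), and Natarajan et al. (2013). Van Rooyen and Williamson (2015) pose the general problem of comparing minimax risks from clean and corrupted data. For known corruptions they transfer upper bounds for empirical risk minimization and two-point lower bounds. Averaging over subsamples is subagging (Bühlmann and Yu 2002), and we analyze it with the decomposition of Hoeffding (1948). With known weights, our variance bound is related to the tensorization of the "less noisy" order on channels (Polyanskiy and Wu 2017; Makur and Polyanskiy 2018). We are not aware of an earlier transfer of risk for arbitrary procedures in this model.

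Section 2 sets out the model and proves the basic inequality. Section 3 constructs the estimators and gives the risk bounds. Section 4 discusses computation and examples. The remaining proofs are in the Appendix.

## 2. Identification

Each unit has a latent type $z\in\{1,\dots,K\}$, where $K\ge2$ is known and $\omega_k\equiv\Pr(z=k)$. We observe measurements $x_1,x_2,x_3\in\mathcal X$ and a variable of interest $y\in\mathcal Y$. Both are arbitrary measurable spaces. Throughout, $x_1,x_2,x_3$ are independent given $z$, and $y$ is independent of $x_1$ given $z$. We write $\mathbb E_k$ for expectation given $z=k$.

The leading case has $M\ge3$ measurements with joint law

$$\sum_{k=1}^K\omega_k\,F_k^{\otimes M},\tag{2.1}$$

and $y=x_2$. The general setup also lets the measurements have different distributions, and lets $y$ contain outcomes and covariates.

A *labelled observation* is $w=(z,y)$, with values in $\mathcal W\equiv\{1,\dots,K\}\times\mathcal Y$ and law $Q$. In (2.1), $Q$ determines all the $\omega_k$ and $F_k$. A *labelled-data procedure* is a measurable function $T$ on $\mathcal W^n$. For a measure $R$ we write $R\varphi\equiv\int\varphi\,\mathrm dR$, and $R^n$ is the $n$-fold product.

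Fix functions $\chi=(\chi_1,\dots,\chi_I)'$ on $\mathcal X$ with $\chi_1=1$ and $|\chi_i|\le1$. Fix constants $L\ge1$ and $\lambda>0$. Let $\mathcal G$ be the set of functions $g=G\chi$, where $G$ is a $K\times I$ matrix whose rows add up to $(1,0,\dots,0)$ and which satisfies $\sum_{k,i}|G_{ki}|\le L$. Every $g\in\mathcal G$ has $\sum_kg_k=1$ and $\sum_k|g_k|\le L$.

**Assumption 1 (rank).** *For all $k$, $\omega_k\ge\lambda$. For $m=1,2,3$ there is $g^m\in\mathcal G$ with $\mathbb E_k[g^m_j(x_m)]=1\{j=k\}$ for all $j,k$.*

This is a quantitative form of the rank condition of Bonhomme, Jochmans, and Robin (2016a). It holds for some $L$ and $\lambda$ if all $\omega_k>0$ and, for each $m$, the vectors $\mathbb E_k[\chi(x_m)]$ are linearly independent. To see this, take a left inverse of the matrix with these columns, and replace its last row by $(1,0,\dots,0)$ minus the sum of the other rows.

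Given weights $g$, each unit defines a signed measure $\nu$ on $\mathcal W$, of total mass one, by

$$\nu\varphi\equiv\sum_{k=1}^Kg_k(x_1)\,\varphi(k,y).\tag{2.2}$$

For $g=g^1$, conditional independence gives $\mathbb E[\nu\varphi]=Q\varphi$. For independent units, $\nu_1\otimes\dots\otimes\nu_n$ therefore has mean $Q^n$. So the weights recover the whole sampling distribution of any labelled-data procedure. With $N\ge n$ units, define

$$\widehat Q_n\equiv\frac{(N-n)!}{N!}\sum_{(i_1,\dots,i_n)}\nu_{i_1}\otimes\dots\otimes\nu_{i_n},\tag{2.3}$$

where the sum is over ordered tuples of distinct units. This signed measure has finite support and total mass one.

The next lemma controls its second moments. It allows the weights to be inexact, and all our upper bounds rest on it.

**Lemma 1 (re-weighting inequality).** *Let $\nu_1,\dots,\nu_N$ be independent copies of (2.2), for any bounded weights that sum to one. Let $R$ be a probability measure on $\mathcal W$ such that $\mathbb E|\nu|$ is at most a multiple of $R$. Suppose that*

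$$(\mathbb E[\nu\varphi])^2\le\delta^2R\varphi^2,\qquad\operatorname{var}(\nu\varphi)\le\Gamma R\varphi^2,\tag{2.4}$$

*whenever $R\varphi=0$. If $n\le N$ and $\rho\equiv\Gamma n/N<1$, then every $T$ with values in a separable Hilbert space satisfies*

$$\mathbb E\|\widehat Q_nT\|^2\le\frac1{1-\rho}\exp\Big(\frac{n\delta^2}{1-\rho}\Big)\,R^n\|T\|^2 .$$

*Proof.* By summing over an orthonormal basis, we may take $T$ real and square integrable. Symmetrizing $T$ leaves $\widehat Q_nT$ unchanged and does not increase $R^nT^2$, so we take $T$ symmetric. Its Hoeffding decomposition under $R^n$ is

$$T=\sum_{S\subseteq\{1,\dots,n\}}T_{|S|}(w_S),\qquad R^nT^2=\sum_{j=0}^n\binom njR^jT_j^2,$$

where $T_j$ is symmetric and has $R$-mean zero in each argument. Because every $\nu_i$ has mass one,

$$\widehat Q_nT=\sum_{j=0}^n\binom nj\widehat Q_jT_j.\tag{2.5}$$

Write $\nu_i=\mu+\xi_i$ with $\mu\equiv\mathbb E\nu$, and let $\xi_S\equiv\bigotimes_{i\in S}\xi_i$. A given set of $l$ units lies in a fraction $\binom jl/\binom Nl$ of the subsamples of size $j$. Expanding the products therefore gives

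$$\widehat Q_jT_j=\sum_{l=0}^j\frac{\binom jl}{\binom Nl}\sum_{S\subseteq\{1,\dots,N\},\,|S|=l}(\xi_S\otimes\mu^{j-l})T_j .$$

Terms with different $S$ are orthogonal, since the $\xi_i$ are independent with mean zero.

Each term $(\xi_S\otimes\mu^{j-l})T_j$ has second moment at most $\Gamma^l\delta^{2(j-l)}R^jT_j^2$. Indeed, condition on the measures that act on arguments $2,\dots,j$. The resulting function of the first argument has $R$-mean zero. By (2.4), we may replace the measure acting on it by integration of the square against $R$, at the price of a factor $\Gamma$ or $\delta^2$. Repeating this for each argument proves the claim. Hence

$$\mathbb E(\widehat Q_jT_j)^2\le a_jR^jT_j^2,\qquad a_j\equiv\sum_{l=0}^j\frac{\binom jl^2}{\binom Nl}\Gamma^l\delta^{2(j-l)} .$$

Applying the Minkowski and Cauchy–Schwarz inequalities to (2.5) gives

$$\mathbb E(\widehat Q_nT)^2\le R^nT^2\,\sum_{j=0}^n\binom nja_j .$$

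Put $m=j-l$. We have $\binom nj\binom jl=\binom nl\binom{n-l}m\le\binom nl n^m/m!$ and $\binom nl/\binom Nl\le(n/N)^l$. Thus

$$\sum_{j=0}^n\binom nja_j\le\sum_{m\ge0}\frac{(n\delta^2)^m}{m!}\sum_{l\ge0}\binom{l+m}l\rho^l=\sum_{m\ge0}\frac{(n\delta^2)^m}{m!\,(1-\rho)^{m+1}},$$

which is the stated constant. ∎

The lemma tolerates a bias $\delta$ of order $n^{-1/2}$, which is the precision with which the weights can be estimated. To bound $\Gamma$ we use a condition on $p_k(y)\equiv\Pr(z=k\mid y)$.

**Assumption 2 (overlap).** *For some $\varepsilon>0$ and all $k$, $p_k(y)\ge\varepsilon$ almost surely.*

Overlap holds when the likelihood ratios between components are bounded. Examples are densities bounded above and below on a common support, and Laplace, logistic, or Student location families. Section 3.3.2 shows what happens without it.

## 3. Estimation

From here on, $c$ and $c_1$ are positive constants that depend only on $(K,I,L,\lambda)$.

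### 3.1. Estimation by re-weighted subsampling

Suppose that we observe $2N$ independent units. The first step estimates the weights from units $N+1,\dots,2N$. Let $(\hat g^1,\hat g^2,\hat g^3)$ be a measurable minimizer over $\mathcal G^3$ of

$$\max_{(j_1,j_2,j_3)\text{ not all equal}}\Big|\frac1N\sum_{i>N}g^1_{j_1}(x_{i1})\,g^2_{j_2}(x_{i2})\,g^3_{j_3}(x_{i3})\Big|,\tag{3.1}$$

subject to $N^{-1}\sum_{i>N}g^1_j(x_{i1})\ge\lambda/2$ for all $j$. The feasible set is compact and contains the constant weights $1/K$. This step is a variant of the diagonalization methods of Anandkumar et al. (2014) and Bonhomme, Jochmans, and Robin (2016a).

**Lemma 2 (weights).** *Let Assumption 1 hold. There is a permutation $\sigma$, depending on the first-step sample, such that*

$$\zeta\equiv\max_{j,k}\big|\mathbb E_k[\hat g^1_j(x_1)]-1\{j=\sigma(k)\}\big|$$

*satisfies $\Pr(\zeta>t)\le2I^3\exp(-c_1Nt^2)$ for all $t>0$. Here $\hat g^1$ is held fixed in the expectation.*

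The second step forms $\widehat Q_n$ from units $1,\dots,N$, using $g=\hat g^1$ in (2.2) and (2.3). Neither step depends on the estimand.

A procedure $T$ can then be converted in two ways. Its *re-weighted mean* is

$$\widehat Q_nT=\frac{(N-n)!}{N!}\sum_{(i_1,\dots,i_n)}\ \sum_{k_1,\dots,k_n}\Big\{\prod_{l=1}^n\hat g^1_{k_l}(x_{i_l1})\Big\}\,T\big((k_1,y_{i_1}),\dots,(k_n,y_{i_n})\big).$$

If $T$ is real, its *re-weighted median* $\operatorname{med}(T)$ is the smallest minimizer of $a\mapsto\widehat Q_n|a-T|$. A minimizer exists because this function is continuous and, the total mass being one, diverges as $|a|\to\infty$.

### 3.2. Finite-sample theory

Let $Q_\sigma$ be the law of $(\sigma(z),y)$. Write $\mathbb E_*$ and $\Pr_*$ for expectation and probability given the first-step sample.

**Theorem 1 (transfer of risk).** *Let Assumptions 1 and 2 hold and let $1\le n\le c\,\varepsilon N$. There is a random variable $\kappa\ge1$, determined by the first-step sample, such that $\mathbb E\kappa\le2$ and*

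$$\mathbb E_*\|\widehat Q_nT-\theta\|^2\le\kappa\,Q_\sigma^n\|T-\theta\|^2$$

*for every $T$ with values in a separable Hilbert space and every point $\theta$ of that space.*

*Proof.* Since $\widehat Q_n$ has mass one, we may take $\theta=0$. Condition on the first step, and put $\|\varphi\|_0^2\equiv\sum_j\mathbb E[\varphi(j,y)^2]$. Conditional independence gives

$$\mathbb E_*[\nu\varphi]=\sum_{j,k}\omega_k\,\mathbb E_k[\hat g^1_j(x_1)]\,\mathbb E_k[\varphi(j,y)].$$

The Cauchy–Schwarz inequality then yields

$$|\mathbb E_*[\nu\varphi]-Q_\sigma\varphi|\le\zeta\sqrt K\,\|\varphi\|_0,\qquad\mathbb E_*(\nu\varphi)^2\le L^2\|\varphi\|_0^2.\tag{3.2}$$

By overlap, $\|\varphi\|_0^2\le\varepsilon^{-1}Q_\sigma\varphi^2$ and $\mathbb E_*|\nu|\le(L/\varepsilon)Q_\sigma$. So Lemma 1 applies with $R=Q_\sigma$, $\Gamma=L^2/\varepsilon$, and $\delta^2=K\zeta^2/\varepsilon$. If $c\le1/(8L^2)$, then $\rho\le1/4$ and the inequality holds with

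$$\kappa\equiv\tfrac43\exp(6Kn\zeta^2/\varepsilon)\le\tfrac43\exp(6KcN\zeta^2).\tag{3.3}$$

For $0<s<c_1$, integrating the tail bound of Lemma 2 gives $\mathbb E\exp(sN\zeta^2)\le1+2I^3s/(c_1-s)$. This is at most $3/2$ for $s=6Kc$ when $c$ is small enough. ∎

Take $\theta=\theta(Q_\sigma)$ for any estimand $\theta(\cdot)$. The mean squared error of $\widehat Q_nT$ is then at most twice that of $T$, maximized over the $K!$ labellings of the types. The conditional bounds below become unconditional in the same way.

Medians extend the theorem to all convex losses at once.

**Corollary 1 (convex losses).** *Let the conditions of Theorem 1 hold. For every real $T$ and every convex $\psi:\mathbb R\to[0,\infty)$,*

$$\mathbb E_*\,\psi(\operatorname{med}(T))\le4\kappa\,Q_\sigma^n\,\psi(T).$$

*Proof.* Let $m\equiv\operatorname{med}(T)$ and $S(v)\equiv\widehat Q_n(T>v)$. The criterion that $m$ minimizes has derivative $1-2S$ almost everywhere. So, for $b<m$,

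$$\frac{m-b}2\le\int_b^mS\le\Big\{(m-b)\int_b^mS^2\Big\}^{1/2}.$$

Hence $(m-b)_+\le4\int_b^\infty S^2$ for every $b$. Theorem 1 gives $\mathbb E_*S(v)^2\le\kappa\,Q_\sigma^n(T>v)$, which proves the claim for $\psi(t)=(t-b)_+$. The case $(b-t)_+$ is symmetric. Every non-negative convex function is a non-negative constant plus integrals of these two families against non-negative measures. ∎

For a function-valued estimator we take medians pointwise and integrate the inequality. This transfers $L^p$ risks for all $1\le p<\infty$ with a single estimator. Choosing $\psi$ exponential transfers exponential moment bounds.

**Corollary 2 (tests and confidence sets).** *Let the conditions of Theorem 1 hold.*

*(i) Given a rejection region $E\subseteq\mathcal W^n$, reject when $\widehat Q_n(E)\ge1/2$. The conditional probabilities of rejection and acceptance are at most $4\kappa\,Q_\sigma^n(E)$ and $4\kappa\,Q_\sigma^n(E^c)$.*

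*(ii) Given a labelled-data confidence set $\mathcal C$, let $\widehat{\mathcal C}\equiv\{a:\widehat Q_n(a\in\mathcal C)\ge1/2\}$. Its conditional non-coverage probability and expected volume are at most $4\kappa$ times those of $\mathcal C$ under $Q_\sigma^n$.*

*Proof.* For (i), apply Theorem 1 and Markov's inequality to the indicators of $E$ and $E^c$. For (ii), apply (i) to each event $\{a\in\mathcal C\}$, and integrate over $a$ to bound the volume. ∎

We can now compare minimax risks. In model (2.1), let $\mathcal Q$ be any class of mixtures that is closed under relabelling and satisfies Assumptions 1 and 2 with common constants. Let $\theta(Q)$ be invariant under relabelling, as any identified estimand is. Let the loss $\ell(a,\theta)$ be one of the following:

- a squared distance in a separable Hilbert space;
- an integral $\int\psi_{v,\theta}(a(v))\,\mathrm dv$ against a $\sigma$-finite measure, with each $\psi_{v,\theta}:\mathbb R\to[0,\infty)$ convex;
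- the zero-one loss of a test.

Let $\mathscr R_{\rm lab}(n)$ be the minimax risk with $n$ labelled observations, and $\mathscr R_{\rm mix}(N)$ the minimax risk with $N$ unlabelled units. Put $\bar\ell\equiv\inf_a\sup_{Q\in\mathcal Q}\ell(a,\theta(Q))$.

**Corollary 3 (minimax risk).** *In this setting, if $c\,\varepsilon N\ge1$, then*

$$\mathscr R_{\rm lab}(\lceil10MN/\lambda\rceil)-Ke^{-N}\bar\ell\ \le\ \mathscr R_{\rm mix}(2N)\ \le\ 8\,\mathscr R_{\rm lab}(\lfloor c\,\varepsilon N\rfloor).$$

*Proof.* The upper bound follows from Theorem 1 and Corollaries 1 and 2. For a randomized procedure, condition on its auxiliary randomness.

For the lower bound, take $\lceil10MN/\lambda\rceil$ labelled observations and use the first $2N$ labels as the types of $2N$ units. By Chernoff's bound, each type occurs at least $2MN$ times among the other observations, except with probability at most $Ke^{-N}$. On this event, give each unit $M$ unused values of $y$ of its own type. The result is an exact sample from (2.1). Off this event, take a fixed action. ∎

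In particular, when $\bar\ell<\infty$, every polynomial or logarithmic minimax rate is the same with and without labels.

### 3.3. Extensions

#### 3.3.1. Arbitrary metrics

Supremum norms, Hausdorff distances, and multivariate Wasserstein distances are not among the losses above. They are covered by applying the conversion repeatedly. Let $(\Theta,d)$ be any metric space, and assume that distances involving $T$ are measurable.

**Theorem 2 (arbitrary metrics).** *Let the conditions of Theorem 1 hold. Let $T:\mathcal W^n\to\Theta$ satisfy $Q^n\,d(T,\theta(Q))\le r$ under every labelling of the types, for a known $r>0$. Fix $\gamma\in(0,1)$ and put $J\equiv\lceil\log_2(16n/\gamma^2)\rceil$. From $(J+3)N$ unlabelled units one can construct a randomized estimator $\hat\theta$ with*

$$\Pr\Big\{d(\hat\theta,\theta(Q_\sigma))>\frac{2r}\gamma\Big(1+\log K+32J+\frac{256}{\gamma^2}\Big)\Big\}\le\gamma .$$

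Thus $O(n\log n)$ units achieve error $O_P(r\log n)$. The estimator starts from the $K^n$ values that $T$ takes over the labellings of one subsample. Each further block of data updates a probability distribution on these candidates. We do not know whether the logarithms are necessary.

#### 3.3.2. Limited overlap

We now drop Assumption 2 and measure its failure by

$$\eta(\varepsilon)\equiv\varepsilon\sum_{k=1}^K\Pr\{p_k(y)<\varepsilon\}.$$

**Theorem 3 (limited overlap).** *Let Assumption 1 hold.*

*(i) If $0<\varepsilon\le1/K$ and $1\le n\le c\,\varepsilon N$, then $\kappa$ in (3.3) has $\mathbb E\kappa\le2$, and every bounded Hilbert-valued $T$ satisfies*

$$\mathbb E_*\|\widehat Q_nT\|^2\le\kappa\,e^{3n\eta(\varepsilon)}\Big\{Q_\sigma^n\|T\|^2+n\eta(\varepsilon)\sup\|T\|^2\Big\}.$$

*(ii) Fix a mixture (2.1) and a type $k$ with $\chi^2(F_k\|F_j)<\infty$ for all $j$. For $\alpha,\gamma\in(0,1)$ there are $c'>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $\varepsilon\le\lambda/2$, and $n\varepsilon\Pr\{p_k(y)<\varepsilon\}\ge\gamma$. Then there is a second mixture, obtained by moving $F_k$ by $O(n^{-1/2})$ in total variation, such that:*

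- *$n$ labelled observations distinguish the two mixtures with both error probabilities at most $\alpha$;*
- *every test based on at most $c'n/\varepsilon$ unlabelled units has error probabilities that sum to at least $1/2$.*

The two parts match. Fix a small $\gamma$, and let $\varepsilon_n$ be the largest $\varepsilon\le\lambda/2$ with $n\eta(\varepsilon)\le\gamma$. By (i), order $n/\varepsilon_n$ units convert any test with error $\alpha$ at this mixture into one with error at most $8e^{3\gamma}(\alpha+\gamma)$. If all pairwise $\chi^2$ divergences are finite and $\varepsilon_n\le\lambda/4$, then (ii), applied with $2\varepsilon_n$ and $\gamma/K$, shows that no method can do with a smaller order. The worst case is attained by a test between two simple hypotheses.

For two unit-variance normal components with means $\Delta$ apart, $\log\eta(\varepsilon)\sim-\log^2(1/\varepsilon)/(2\Delta^2)$. The worst-case number of units is therefore

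$$n\exp\big\{(1+o(1))\,\Delta\sqrt{2\log n}\big\}=n^{1+o(1)}.$$

Since $\eta(\varepsilon)\le K\varepsilon$, order $n^2$ units always suffice. This order is needed when $F_1$ and $F_2$ are uniform on $[0,1/2]$ and $[0,1]$, by (ii) with $k=1$ and $\varepsilon\propto1/n$. So overlap cannot be removed from Theorem 1.

Overlap is not needed if the benchmark has slightly noisy labels. For $\varepsilon<1/K$, let $Q^\varepsilon$ be the law of $(z,y)$ after $z$ is replaced by a uniform label with probability $K\varepsilon$. With the weights $(1-K\varepsilon)\hat g^1_k+\varepsilon$, the bounds (3.2) hold with $Q^\varepsilon_\sigma$ in place of $Q_\sigma$, and $Q^\varepsilon$ has overlap by construction. Theorem 1 and Corollaries 1 and 2 then hold for $Q^\varepsilon$ under Assumption 1 alone. Because $Q$ is a known linear function of $Q^\varepsilon$, estimates of linear objects such as the densities $\omega_kf_k$ can be transformed back at a constant cost.

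## 4. Implementation and examples

### 4.1. Implementation

The first step requires values of $L$ and $\lambda$, and the second a subsample size. If $c\,\varepsilon$ is unknown, any choice with $n/N\to0$ is eventually valid, however slow the convergence.

The sum in (2.3) has exponentially many terms, but it often simplifies. If $T=\prod_lh(w_l)$, then $\binom Nn\widehat Q_nT$ is the coefficient of $t^n$ in $\prod_{i\le N}(1+t\,\nu_ih)$. This takes $O(Nn)$ operations. Letting $h$ equal an indeterminate on a set $A$ and one elsewhere gives the re-weighted law of the number of observations in $A$. The same works for any fixed number of sets. Sums of terms that each depend on a few cell counts can thus be converted in polynomial time.

For general $T$ one might hope to impute labels instead, or to approximate (2.3) by sampling. The next example shows that neither can work.

In (2.1), let the types $z=\pm1$ be equally likely. A measurement is $(u,j,v)$, with $u,v\in\{\pm1\}$ and $j\in\{1,\dots,D\}$. Given $z$, the sign $u$ has mean $z/2$ and is independent of $(j,v)$. The index $j$ is uniform, and $v$ has mean $zs_j/2$ given $j$. The parameter is $s\in\{\pm1\}^D$, and $Q_s$ is the labelled law. With $\chi=(1,u)'$ and $g_\pm=\frac12\pm u$, Assumptions 1 and 2 hold with $(L,\lambda,\varepsilon)=(3,\frac12,\frac1{10})$ for all $D$ and $s$.

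**Proposition 1 (limits of simulation).** *There is $c_M>0$, depending only on $M$, such that the following hold for every $N$, all large $n$, and all $D$ large enough given $N$ and $n$.*

*(i) No randomized function of $N$ units has a law within total variation $c_M$ of $Q_s$ for every $s$.*

*(ii) Consider a method that sees $N$ units and accesses $T:\mathcal W^n\to\{0,1\}$ only by evaluating it. Suppose that, for all $T$, $s$, and $b\in\{0,1\}$, it returns $b$ with probability at least $2/3$ whenever $Q_s^n(T\ne b)\le1/100$ under both labellings. Then it makes at least $e^{c_Mn}$ evaluations in the worst case.*

Corollary 2 provides a method with the property in (ii) from $O(n)$ units. Part (i) shows that our comparison of risks does not come from a comparison of experiments in the sense of Le Cam.

### 4.2. Examples

Let Assumptions 1 and 2 hold in (2.1) with fixed constants. Among $n$ labelled observations, each type occurs at least $\lambda n/2$ times, except with probability at most $Ke^{-\lambda n/8}$. So any one-sample method can be applied type by type and then converted.

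*Entropy.* On $D$ support points, the minimax mean squared error for entropy is of order $(D/(n\log D))^2+(\log D)^2/n$ when $n\gtrsim D/\log D$ (Jiao et al. 2015; Wu and Yang 2016). By Theorem 1, the entropies of all components can be estimated, up to relabelling, with mean squared error

$$O\Big(\Big(\frac D{N\log D}\Big)^2+\frac{(\log D)^2}N\Big)$$

once $N$ exceeds a constant multiple of $D/\log D$. They are thus consistently estimable with $N=o(D)$.

*Goodness of fit.* Order $\sqrt D/t^2$ observations suffice to test a given distribution on $D$ points against all alternatives at total variation distance at least $t$ (Valiant and Valiant 2017). By Corollary 2, the same order of unlabelled units tests whether some component equals that distribution or all components are at least $t$ away from it.

*Adaptive density estimation.* Goldenshluger and Lepski (2014) bound the $L^p$ risk, for $p<\infty$, of a single estimator over a scale of anisotropic smoothness classes of bounded densities. By Corollary 1, its pointwise re-weighted median attains the same rates for each component. The rate for a component depends on its own smoothness only, and the other components need not be smooth.

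## Appendix

**Proof of Lemma 2.** Let $\Delta_N$ be the largest absolute difference between a first-step sample mean of $\chi_{i_1}(x_1)\chi_{i_2}(x_2)\chi_{i_3}(x_3)$ and its expectation. By Hoeffding's inequality, $\Pr(\Delta_N>t)\le2I^3e^{-Nt^2/2}$. It suffices to show that $\zeta=O(\Delta_N)$, with constants that depend only on $(K,I,L,\lambda)$. Since $\zeta\le L+1$ for any $\sigma$, we may assume that $\Delta_N$ is below a small constant.

Uniformly over $\mathcal G^3$, the averages in (3.1) and in its constraint are within $L^3\Delta_N$ of their expectations. The true weights are therefore feasible, and their criterion is at most $L^3\Delta_N$.

Define $K\times K$ matrices by $H^m_{jk}\equiv\mathbb E_k[\hat g^m_j(x_m)]$. Their entries are bounded by $L$ and their columns sum to one. The preceding paragraph implies

$$\Psi_{ijl}\equiv\sum_k\omega_kH^1_{ik}H^2_{jk}H^3_{lk}=O(\Delta_N)\quad\text{unless }i=j=l.$$

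The constraint gives $\sum_{j,l}\Psi_{ijl}\ge\lambda/2-O(\Delta_N)$, and so $\Psi_{iii}\ge\lambda/4$. Summing over $j$ yields

$$H^1\operatorname{diag}(\omega)(H^3)'=\operatorname{diag}(\Psi_{iii})+O(\Delta_N).$$

The right side has a bounded inverse. Hence so do $H^1$ and $H^3$.

For $i\ne j$, the matrix $H^3$ maps the vector $(\omega_kH^1_{ik}H^2_{jk})_k$ to $(\Psi_{ijl})_l=O(\Delta_N)$. Therefore

$$H^1_{ik}H^2_{jk}=O(\Delta_N)\quad\text{for all }k\text{ and all }i\ne j.$$

Column $k$ of $H^2$ sums to one, so it has an entry $H^2_{\sigma(k)k}\ge1/K$. It follows that $H^1_{ik}=O(\Delta_N)$ for $i\ne\sigma(k)$, and then that $H^1_{\sigma(k)k}=1+O(\Delta_N)$. If $\sigma$ were not injective, two columns of $H^1$ would be $O(\Delta_N)$ apart, contradicting the bound on its inverse. ∎

**Proof of Theorem 2.** Split the units into $J+3$ blocks of size $N$. Use one block for the first step, condition on it, and write $\theta\equiv\theta(Q_\sigma)$. Theorem 1 and Corollary 1 apply to every other block with the same $\kappa$. They also apply to statistics that depend on earlier blocks, by conditioning on those blocks.

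*Candidates.* Take $n$ units from a second block. For $u\in\{1,\dots,K\}^n$, put $t_u\equiv T((u_1,y_1),\dots,(u_n,y_n))$. The true labelling $u^*=(\sigma(z_i))_{i\le n}$ satisfies $\mathbb E_*d(\theta,t_{u^*})\le r$.

For a strictly positive probability vector $q$ on the labellings, $\beta>0$, and $a\in\Theta$, define

$$\Phi(a;q,\beta)\equiv-\frac1\beta\log\sum_uq(u)e^{-\beta d(a,t_u)},\qquad\pi_a(u)\equiv q(u)\,e^{\beta\{\Phi(a;q,\beta)-d(a,t_u)\}}.$$

The Gibbs variational formula (see Catoni 2007) states that

$$\Phi(a;q,\beta)=\min_\pi\Big\{\sum_u\pi(u)d(a,t_u)+\beta^{-1}\mathrm{KL}(\pi\|q)\Big\},\tag{A.1}$$

where the minimum is over probability vectors and is attained at $\pi_a$. By the triangle inequality,

$$|\log\pi_a(u)-\log\pi_b(u)|\le2\beta\,d(a,b).\tag{A.2}$$

*Updates.* Let $\beta_j\equiv2^{-j}n/r$ and let $q_0$ be uniform. Write $\Phi_j\equiv\Phi(\theta;q_j,\beta_j)$. Taking $\pi$ in (A.1) to be the point mass at $u^*$ gives $\mathbb E_*\Phi_0\le r(1+\log K)$.

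For $j=0,\dots,J-1$, form $\pi_a$ from $(q_j,\beta_j)$. On a fresh block, compute for each $u$ the re-weighted median $m(u)$ of the real statistic $\log\pi_T(u)$. Set

$$q_{j+1}(u)\equiv e^{m(u)}\Big/\sum_{u'}e^{m(u')}.$$

Apply Corollary 1 with $\psi(t)=|t-\log\pi_\theta(u)|$, together with (A.2), and then with $\psi(t)=e^t$. Given all earlier blocks, this yields

$$\mathbb E|m(u)-\log\pi_\theta(u)|\le8\kappa\beta_jr,\qquad\mathbb E\sum_ue^{m(u)}\le4\kappa .$$

By Jensen's inequality, the conditional mean of

$$\mathrm{KL}(\pi_\theta\|q_{j+1})=\sum_u\pi_\theta(u)\{\log\pi_\theta(u)-m(u)\}+\log\sum_ue^{m(u)}$$

is at most $8\kappa\beta_jr+\log(4\kappa)\le8\kappa\beta_jr+2\kappa$.

Now use this $\pi_\theta$ as a trial vector in (A.1) at $(q_{j+1},\beta_{j+1})$. Since $\sum_u\pi_\theta(u)d(\theta,t_u)\le\Phi_j$, we obtain

$$\mathbb E_*\Phi_{j+1}\le\mathbb E_*\Phi_j+16\kappa r+2\kappa/\beta_{j+1}.$$

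The choice of $J$ gives $\gamma^2/32<\beta_Jr\le\gamma^2/16$. Summing over $j$ and using $\mathbb E\kappa\le2$ gives

$$\mathbb E\Phi_J\le r\,(1+\log K+32J+256/\gamma^2).\tag{A.3}$$

*Selection.* Form $\pi_a$ from $(q_J,\beta_J)$. On the last block compute the vector $v\equiv\widehat Q_n\sqrt{\pi_T}$. Draw $\hat u$ with probabilities proportional to $v(u)^2$, or arbitrarily if $v=0$. Set $\hat\theta\equiv t_{\hat u}$.

By (A.2), $\|\sqrt{\pi_a}-\sqrt{\pi_\theta}\|^2\le2-2e^{-\beta_Jd(a,\theta)}\le2\beta_Jd(a,\theta)$. Theorem 1 then gives

$$\mathbb E\|v-\sqrt{\pi_\theta}\|^2\le4\beta_Jr\le\gamma^2/4 .$$

For unit vectors $f$ and $h$, the total variation distance between $f^2$ and $h^2$ is at most $\frac12\|f-h\|\|f+h\|$. This equals the distance from $h$ to the line through $f$. So, given the data, the law of $\hat u$ is within $\|v-\sqrt{\pi_\theta}\|$ of $\pi_\theta$ in total variation. By Markov's inequality,

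$$\Pr\{d(\hat\theta,\theta)>t\}\le\gamma/2+\mathbb E\Phi_J/t .$$

The theorem follows from (A.3). ∎

**Proof of Theorem 3.** Let $F$ be the marginal law of $y$.

(i) Write $\eta\equiv\eta(\varepsilon)\le1$. Add to $Q_\sigma$ the measure $\varepsilon1\{p_k<\varepsilon\}\,\mathrm dF$ on label $\sigma(k)$, for each $k$. Divide by $1+\eta$ to obtain a probability measure $R$. Its density with respect to counting measure times $F$ is at least $\varepsilon/2$, so $\|\varphi\|_0^2\le2\varepsilon^{-1}R\varphi^2$.

Since $Q_\sigma\le(1+\eta)R$, we have $\chi^2(Q_\sigma\|R)\le\eta$. Thus $(Q_\sigma\varphi)^2\le\eta\,R\varphi^2$ whenever $R\varphi=0$. The bounds (3.2) did not use overlap, so Lemma 1 applies with

$$\Gamma=2L^2/\varepsilon,\qquad\delta^2=2\eta+4K\zeta^2/\varepsilon .$$

Again $\rho\le1/4$, and the constant in Lemma 1 is at most $\kappa e^{3n\eta}$. The bound on $\mathbb E\kappa$ is unchanged. Finally, $R^n$ equals $(1+\eta)^{-n}Q_\sigma^n$ plus a non-negative measure of mass at most $n\eta$. This proves (i).

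(ii) Let $A\equiv\{p_k<\varepsilon\}$, $s\equiv F(A)$, and $F_A\equiv F(\cdot\mid A)$. The second mixture replaces $F_k$ by

$$(1-a)F_k+aF_A,\qquad a\equiv b\sqrt{\varepsilon s/n},$$

for a constant $b$ chosen below. For large $n$, $Ma\le1$.

*Labelled data.* The event $\{z=k,\,y\in A\}$ has probability at most $\varepsilon s$ under the first mixture. Because $F_k(A)\le\varepsilon/\lambda\le1/2$, its probability under the second is larger by some $h\ge\lambda a/2$. Compare the frequency of this event with the midpoint of the two probabilities. By Chebyshev's inequality and $n\varepsilon s\ge\gamma$, each error probability is at most

$$\frac{4(\varepsilon s+h)}{nh^2}\le\frac{16}{\lambda^2b^2}+\frac8{\lambda b\sqrt\gamma}.$$

Choose $b$ so that this is at most $\alpha/2$. If the labels come in an unknown order, that order can be recovered with probability tending to one, because the $F_j$ are distinct and $a\le b/\sqrt n$.

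*Unlabelled data.* Let $P$ and $P'$ be the laws of one unit under the two mixtures. Let $P''$ be the expansion of $P'$ to first order in $a$,

$$P''\equiv P+\omega_ka\sum_{m=1}^MF_k^{\otimes(m-1)}\otimes(F_A-F_k)\otimes F_k^{\otimes(M-m)}.$$

It is a probability measure because $Ma\le1$. Moreover, $\|P'-P''\|_1\le(1+2a)^M-1-2aM=O(a^2)$.

Let $f_j\equiv\mathrm dF_j/\mathrm dF$ and $V\equiv\max_j\int f_k^2/f_j\,\mathrm dF<\infty$. The density of $P$ with respect to $F^{\otimes M}$ is

$$p=\sum_jp_j(x_1)\prod_{m\ge2}f_j(x_m).$$

Since $\sum_jp_j=1$, Jensen's inequality gives $1/p\le\sum_jp_j(x_1)/\prod_{m\ge2}f_j(x_m)$. Therefore

$$\int\frac{1_A(x_1)\prod_{m\ge2}f_k(x_m)^2}{s^2\,p}\,\mathrm dF^{\otimes M}\le\frac{V^{M-1}}s .$$

Also $\int\prod_mf_k(x_m)^2/p\,\mathrm dF^{\otimes M}\le1/\omega_k$. By symmetry in the measurements,

$$\chi^2(P''\|P)\le2a^2M^2\big(V^{M-1}/s+1/\omega_k\big).$$

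The squared Hellinger distance between $P$ and $P'$ is at most

$$2\chi^2(P''\|P)+2\|P'-P''\|_1=O(a^2/s)=O(\varepsilon/n).$$

Squared Hellinger distance is subadditive over independent units. For $c'$ small, the laws of $c'n/\varepsilon$ or fewer units are therefore within $1/2$ in total variation. This proves (ii).

We note that the second mixture has no less overlap than the first, up to constants. Its marginal is at most $BF$, where $B\equiv1+b/\sqrt\gamma$, and its labelled law is at least $Q/2$. Its function $\eta'$ therefore satisfies $\eta'(t/(2B))\le\eta(t)$ for all $t$. ∎

**Proof of Proposition 1.** Draw $s$ uniformly. Except with probability at most $(MN)^2/D$, all observed indices $j$ are distinct. We work on this event.

After averaging over $s$, the signs $v$ carry no information on the types. The posterior mean of a unit's type then depends only on its $M$ signs $u$. Its absolute value is at most

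$$b_M\equiv(3^M-1)/(3^M+1)<1 .$$

Given the type and the data, an observed coordinate $s_j$ has mean $zv/2$. Unobserved coordinates have mean zero. So, given the data, every $s_j$ has mean at most $b_M/2$ in absolute value. The coordinates also split into independent groups of size at most $M$, one for each unit and one for each unobserved index.

(i) Let $(z,u,j,v)$ be the output of the randomized function. On average over $s$, and hence for some $s$, the mean of $zvs_j$ is at most $b_M/2+(MN)^2/D$. Under $Q_s$ it equals $1/2$. For large $D$, the total variation distance is thus at least $(1-b_M)/8$.

(ii) Let $T_s=1$ if the indices $j_1,\dots,j_n$ are distinct and

$$\Big|\sum_{l=1}^nz_lv_ls_{j_l}\Big|\ge n(1+b_M)/4,$$

and let $T_s=0$ otherwise. This statistic does not depend on the labelling of the two types. Consider two scenarios, both with $T=T_s$. In the first, the data are generated from $s$. In the second, they are generated from an independent uniform $s'$.

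Let $n$ and then $D$ be large. By Hoeffding's inequality, $Q_s^n(T_s=0)\le1/100$ for all $s$. By Hoeffding's and Markov's inequalities, $Q_{s'}^n(T_s=1)\le1/100$ except for an exponentially small fraction of pairs $(s,s')$. The probability that the method returns one must therefore differ by at least $1/4$ between the scenarios.

The data have the same law in both scenarios. Run the method with every evaluation answered by zero. Its queries then depend only on the data and its own randomness. In either scenario, Hoeffding's inequality over the independent groups shows that each query has $T_s=1$ with conditional probability at most $2e^{-c''n}$, where $c''\equiv(1-b_M)^2/(32M)$.

If the method makes at most $q$ evaluations, the true run coincides with this run except with probability at most $2qe^{-c''n}+(MN)^2/D$. Hence

$$1/4\le4qe^{-c''n}+2(MN)^2/D,$$

which forces $q\ge e^{c_Mn}$ for a suitable $c_M>0$. ∎
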